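# Exact Concentration Rates for Time-Averaged Correlation Matrices under Dynamic Shrinkage: Faster than Root-n When the Model Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

Coulson, Matteson and Wells model stock returns by a CAPM with dynamic horseshoe random-walk coefficients and factor stochastic volatility errors. For $n$ days of data, they state a posterior concentration rate $n^{-1/(2+C_\theta)}$, with $C_\theta\ge1$, for the time-averaged correlation matrix and its scalar score. We determine how far this rate can be improved when the data are generated by the model, the dimensions are fixed, and the static parameters are generic. The exact rate is $n^{-3/4}\sqrt{\log n}$. An explicit estimator attains it, and the posterior attains it on average over the prior. No procedure does better, even if it is told all static parameters and coefficient paths. The exact rate for the average error in tracking the daily matrices is $n^{-1/2}\log n$. We obtain both rates for every symmetric dynamic shrinkage process with tail index in $(0,2)$, and find a transition at the horseshoe. The fast rates come from a degeneracy of the prior: on all but a vanishing fraction of days, the correlation matrix is close to a rank-one matrix of signs. Its time average converges in law to a random functional of stable processes.

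**Keywords:** dynamic shrinkage prior, factor stochastic volatility, lower bound, occupation time, posterior concentration, stable process

## 1 Introduction

The average level of correlation in a portfolio governs how much risk diversification can remove. Coulson et al., henceforth CMW, estimate it with a model called DSP-MFSV CAPM. The alphas and betas are random walks whose innovations follow the dynamic shrinkage process of Kowal et al. [2019], and the errors have factor stochastic volatility. Theorem 1 of CMW states that the posterior of the time-averaged correlation matrix concentrates at rate $n^{-1/(2+C_\theta)}$, where $C_\theta$ counts parameters. This rate is never better than $n^{-1/3}$ and deteriorates as assets are added.

The natural guess for the best rate is $n^{-1/2}$, as for smooth integrated functionals of a semimartingale volatility matrix (Jacod and Rosenbaum [2013]). Sharp results are available for the static horseshoe in the normal means problem (van der Pas et al. [2014]), and contraction rates have recently been obtained for another model of time-varying loadings (arXiv:2612.16609). We know of no lower bound, and no exact rate, for the functional considered by CMW in their model.

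In this paper, we show that the exact rate is $n^{-3/4}\sqrt{\log n}$ when the model holds with fixed dimensions and generic static parameters. Horseshoe innovations have Cauchy tails, and the prior gives them scale $n^{-1/2}$. A beta therefore has typical size $t/\sqrt n$ at late times $t$, and it spends only about $\sqrt n\log n$ days in a bounded interval. When all betas are large, the correlations are nearly $\pm1$ and can be read from the signs of the betas. On the remaining days, the unobserved volatilities contribute an irreducible error of constant size. These errors add in quadrature, which gives $(\sqrt n\log n)^{1/2}/n$.

Several ingredients have earlier sources. Polson and Scott [2012] connect shrinkage priors with Lévy processes, and Lee et al. [2023] derive stable limits for independent horseshoe scales. Occupation times of random walks go back to Kallianpur and Robbins [1954] and Darling and Kac [1957], and they act as effective sample sizes in Park and Phillips [1999]. The closest estimation results are those of Altmeyer and Le Guével [2022], who find optimal rates for the occupation time of a stable process observed without noise on a grid. Their rates also change at index one. In our problem the walks are latent, their increments are dependent, and the functional involves a second latent process with unknown law. The last feature determines the rate.

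Section 2 specifies the model. Section 3 defines the correlation matrices and our estimator. Section 4 states the results and outlines the argument, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and definitions

There are $N\ge2$ assets and $r\ge0$ latent factors, both fixed as $n\to\infty$. We write $|\cdot|$ for the largest absolute entry of an array, and we set $\operatorname{sgn}(0)=1$.

**Definition 1.** *The score of an $N\times N$ correlation matrix $R$ is the average of its off-diagonal entries. The sign matrix of $\beta\in\mathbb R^N$ is $S(\beta)=\operatorname{sgn}(\beta)\operatorname{sgn}(\beta)'$.*

This is the score of CMW. It is linear and Lipschitz in the Frobenius norm. Upper bounds for matrices therefore pass to scores, and lower bounds for scores pass to matrices.

### 2.2 Model

We use equations (2)–(19) of CMW, with the static parameters rescaled. As in their appendix, all autoregressions are stationary.

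#### 2.2.1 Observation equation

The data $X^{(n)}$ are the market returns $x_t$ and asset returns $\boldsymbol r_t$ for $1\le t\le n$, where

$$\boldsymbol r_t=\alpha_t+\beta_tx_t+e_t,\qquad \binom{x_t}{e_t}=\sum_{k=0}^{N+r}a_kf_{k,t},\qquad f_{k,t}\mid G\overset{ind}{\sim}N\big(0,e^{v_kG_{k,t}-v_k^2/2}\big).\tag{1}$$

The $G_k$ are independent Gaussian AR(1) processes with mean zero, variance one and persistence $\psi_k$. The coordinates of $a_k$ are numbered $0,\dots,N$. For $k\le N$, the vector $a_k$ is a positive multiple of the $k$th coordinate vector. For $k>N$, its coordinate $0$ vanishes and the others form a column of factor loadings. Put

$$A_k=a_ka_k',\qquad q_k=\psi_k^2,\qquad \vartheta=(A_k,v_k,q_k)_{0\le k\le N+r}.$$

#### 2.2.2 Priors

Let $\tau=n^{-1/2}$ and $y_t=(\alpha_t,\beta_t)\in\mathbb R^{2N}$. Given the static parameters, the coordinates of $y$ are independent of each other and of $(G,f)$. Each has its own $\kappa>0$ and $\phi\in(-1,1)$, and its increment from day $t$ to day $t+1$ is

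$$\kappa\tau\lambda_t\xi_t,\qquad \lambda_t=e^{g_t/2},\qquad g_t=\phi g_{t-1}+\eta_t.\tag{2}$$

Here $\xi_t\sim N(0,1)$ and $\eta_t\sim Z(\gamma/2,\gamma/2,0,1)$ are all independent. The density of $\eta_t$ is proportional to $e^{\gamma z/2}(1+e^z)^{-\gamma}$. CMW use the horseshoe, $\gamma=1$. We allow any fixed $\gamma\in(0,2)$.

Let $\theta$ collect $y_1$ and all static parameters. We write $\mathbb P_\theta$ for the joint law of the latent processes and the data.

**Definition 2.** *The parameter $\theta$ is regular if all $v_k>0$, all $q_k\in(0,1)$, no factor loading is zero, and $q_k^i\ne q_l^j$ for all $k\ne l$ and integers $i,j\ge1$. The factors are labeled so that $q_{N+1}<\dots<q_{N+r}$.*

We allow any prior $\Pi$ on regular parameters that does not depend on $n$. The CMW prior, completed by any fixed law for $y_1$, is of this kind. It gives irregular parameters probability zero, and its only dependence on $n$ is the global scale $n^{-1/2}$, which we have moved into $\tau$.

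## 3 Estimation and summary of the correlation matrices

### 3.1 The model-based matrices

Given $G_t$, the covariance matrix of $(x_{t+1},e_{t+1})$ is

$$\operatorname{diag}(w_t,V_t)=\sum_kA_k\exp\{v_k\psi_kG_{k,t}-v_k^2q_k/2\}.\tag{3}$$

Let $\Omega_t$ be the diagonal matrix of the innovation variances $\kappa^2\tau^2\lambda_t^2$ of the alphas. Up to a shift of the time index, the covariance matrix used in the concentration proof of CMW (their Lemma 4) is

$$\Sigma_t=w_t\beta_t\beta_t'+V_t+\Omega_t.$$

We write $R_t$ for its correlation matrix and $\bar R=n^{-1}\sum_{t=1}^nR_t$.

Let $\rho_\vartheta(\beta,z)$ be the correlation matrix of $w\beta\beta'+V$, where $(w,V)$ is given by (3) with $\sqrt{q_k}\,z_k$ in place of $\psi_kG_{k,t}$. Let $F_\vartheta(\beta)$ be its expectation over a standard normal vector $z$.

### 3.2 An estimator

Fix a compact set $K$ of regular parameters. Let $\ell=\lceil\log^2n\rceil$ and $B=\exp\{(\log n)^{2/3}\}$, and let $\operatorname{clip}$ truncate each coordinate to $[-B,B]$.

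*Step 1: coefficients from the even days.* For $\ell\le m\le n/2$, let $\hat y_{t,m}$ be the least squares coefficients of $\boldsymbol r_s$ on $(1,x_s)$ over the even days $s$ with $|s-t|\le2m$. Following Lepski et al. [1997], let $\hat m$ be the largest $m$ such that

$$|\hat y_{t,m}-\hat y_{t,m'}|\le2B/\sqrt{m'}\quad\text{for all }\ell\le m'\le m.$$

Set $\hat y_t=(\hat\alpha_t,\hat\beta_t)=\hat y_{t,\hat m}$.

*Step 2: volatility parameters from the odd days.* With $\Psi_t=\operatorname{diag}(x_t^2,e_te_t')$, model (1) gives, for $j\ge1$,

$$\Gamma_\vartheta(j):=\mathbb E[\Psi_t\otimes\Psi_{t+2j}]=\Big(\sum_kA_k\Big)^{\otimes2}+\sum_kA_k^{\otimes2}\big(e^{v_k^2q_k^j}-1\big).\tag{4}$$

Define $\hat\Psi_t$ by replacing $e_t$ with $\operatorname{clip}(\boldsymbol r_t-\hat\alpha_t-\hat\beta_tx_t)$. Let $\hat\Gamma(j)$ be the average of $\hat\Psi_t\otimes\hat\Psi_{t+2j}$ over odd $t\le n-2j$. Let $\hat\vartheta$ minimize $\max_{j\le j_0}|\hat\Gamma(j)-\Gamma_\vartheta(j)|$ over the image $\vartheta(K)$ of $K$, where the constant $j_0$ comes from Lemma 9.

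*Step 3: bias correction.* Divide the days into consecutive blocks with lengths between $2\ell$ and $4\ell$. Let $\tilde\beta_t$ be the least squares slope over the odd days of the block containing $t$. Our estimator is

$$\hat R=\frac1n\sum_{t=1}^n\Big\{F_{\hat\vartheta}(\hat\beta_t)+\nabla F_{\hat\vartheta}(\hat\beta_t)\big[\operatorname{clip}(\tilde\beta_t-\hat\beta_t)\big]\Big\},\tag{5}$$

where square brackets denote a directional derivative. This is a one-step correction with sample splitting, in the manner of Bickel [1982]. It does not use $\gamma$, $\kappa$ or $\phi$.

## 4 Posterior Concentration

Put $\sigma_t=\tau t^{1/\gamma}$ and

$$L_n=\sum_{t=1}^n\min(1,1/\sigma_t),\qquad \epsilon_n=\frac{\sqrt{L_n}}n,\qquad \delta_n=\frac{L_n}n.$$

| Tail index | $L_n$ | $\epsilon_n$ (time average) | $\delta_n$ (tracking) |
|---|---|---|---|
| $0<\gamma<1$ | $n^{\gamma/2}$ | $n^{-1+\gamma/4}$ | $n^{-1+\gamma/2}$ |
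| $\gamma=1$ (CMW) | $n^{1/2}\log n$ | $n^{-3/4}\sqrt{\log n}$ | $n^{-1/2}\log n$ |
| $1<\gamma<2$ | $n^{3/2-1/\gamma}$ | $n^{-1/4-1/(2\gamma)}$ | $n^{1/2-1/\gamma}$ |

Table 1: Orders of magnitude. In every row, $\epsilon_n=o(n^{-1/2})$.

**Theorem 1.** *Consider the model of Section 2.2, and let $K$ be a compact set of regular parameters.*

1. *Under $\mathbb P_\theta$, uniformly over $\theta\in K$,*
$$\|\hat R-\bar R\|_F=O_P(\epsilon_n),\qquad \frac1n\sum_{t=1}^n\|S(\hat\beta_t)-R_t\|_F=O_P(\delta_n).$$
2. *There is $c>0$ such that, for all large $n$, all $\theta\in K$, and all possibly randomized estimators $\hat s,\hat s_1,\dots,\hat s_n$,*
$$\mathbb P_\theta\big(|\hat s-\operatorname{score}(\bar R)|\ge c\epsilon_n\big)\ge c,\qquad \mathbb P_\theta\Big(\frac1n\sum_{t=1}^n|\hat s_t-\operatorname{score}(R_t)|\ge c\delta_n\Big)\ge c.$$
*This remains true if the estimators may use $\theta$ and the paths of $\alpha$ and $\beta$.*

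For the posterior, let $(R_t^*)$ be a posterior draw of the correlation path, with average $\bar R^*$. Let $\mathbb E_\Pi$ denote expectation under $\int\mathbb P_\theta\,\Pi(d\theta)$.

**Corollary 2.** *For any prior $\Pi$ as in Section 2.2.2 and every $M_n\to\infty$,*

$$\mathbb E_\Pi\,\Pi\big(\|\bar R^*-\bar R\|_F\ge M_n\epsilon_n\mid X^{(n)}\big)\to0.$$

*Conversely, for some $c>0$,*

$$\liminf_n\ \mathbb E_\Pi\,\Pi\big(|\operatorname{score}(\bar R^*)-\operatorname{score}(\bar R)|\ge c\epsilon_n\mid X^{(n)}\big)>0.$$

*Both statements also hold for the corresponding average daily errors, with $\delta_n$ in place of $\epsilon_n$.*

The posterior upper bound needs no sieve, but it averages over the true $\theta$, whereas CMW state their bound at a fixed $\theta$. The bounds of Theorem 1 hold at each regular $\theta$.

Theorem 1 shows that a matrix of signs tracks the correlations at the optimal rate. The next result describes the degeneracy behind this.

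**Theorem 3.** *Under $\mathbb P_\theta$ with $\theta$ regular, $\sum_t\|R_t-S(\beta_t)\|_F=O_P(L_n)$, and*

$$\bar R\ \xrightarrow{\ d\ }\ \int_0^1S(Y(u))\,du,$$

*where $Y$ consists of $N$ independent standard symmetric $\gamma$-stable Lévy processes. The limit law does not depend on $\theta$. Each off-diagonal entry of the limit has mean zero and variance at least $1/4$.*

Under the CMW prior, therefore, every pairwise correlation exceeds $0.99$ in absolute value on all but $O_P(\sqrt n\log n)$ days. Moreover, $\bar R$ does not concentrate around any function of the static parameters. The tests in CMW rest on a Bernstein inequality around a non-random mean (their Lemma 5), so we take a different route.

To prove the upper bound, we show that a day's sensitivity to the volatilities and the betas is controlled by

$$W(\beta)=\sum_{a=1}^N(1+\beta_a^2)^{-1},$$

and that $\sum_tW(\beta_t)=O_P(L_n)$. Averaging out the volatilities then costs $O_P(\sqrt{L_n})$ in the sum $n\bar R$. Step 1 estimates the betas with squared error about $n^{-\gamma/(2+\gamma)}$, and Step 3 removes the first-order effect of this error. The remaining bias is smaller than $\sqrt{L_n}$ for every $\gamma<2$.

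To prove the lower bound, we reveal everything except one idiosyncratic volatility on the even days. The hidden values are conditionally independent. With probability bounded away from zero, a number of them of order $L_n$ each affect the daily score by a constant. An anti-concentration inequality completes the argument.

## 5 Conclusion

When the DSP-MFSV CAPM holds with regular parameters, its time-averaged correlation can be learned at rate $n^{-3/4}\sqrt{\log n}$ and no faster. The speed comes from a prior under which the betas diverge, so it is not a guarantee for markets with bounded betas. If the betas are frozen at one, our lower-bound argument gives $n^{-1/2}$ for the time average and rules out consistent tracking (Remark 12). The proof of Theorem 3 shows that the global scale $n^{-1/\gamma}$, which is $1/n$ for the horseshoe, would keep the betas of constant order.

Our results are asymptotic, and we have not tuned (5) for practical use. We leave open the posterior upper bound at every fixed $\theta$, and the case of second-order random walks.

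## References

R. Altmeyer and R. Le Guével. Optimal $L^2$-approximation of occupation and local times for symmetric stable processes. *Electronic Journal of Statistics*, 16, 2022.

P. J. Bickel. On adaptive estimation. *The Annals of Statistics*, 10:647–671, 1982.

D. A. Coulson, D. S. Matteson, and M. T. Wells. Bayesian factor models with dynamic shrinkage for time-varying correlation matrices: Applications to financial crises. Preprint.

D. A. Darling and M. Kac. On occupation times for Markoff processes. *Transactions of the American Mathematical Society*, 84:444–458, 1957.

J. Jacod and M. Rosenbaum. Quarticity and other functionals of volatility: Efficient estimation. *The Annals of Statistics*, 41:1462–1484, 2013.

A. Jakubowski. Principle of conditioning in limit theorems for sums of random variables. *The Annals of Probability*, 14:902–915, 1986.

G. Kallianpur and H. Robbins. The sequence of sums of independent random variables. *Duke Mathematical Journal*, 21:285–307, 1954.

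D. R. Kowal, D. S. Matteson, and D. Ruppert. Dynamic shrinkage processes. *Journal of the Royal Statistical Society Series B*, 81:781–804, 2019.

H. Lee, F. Ayed, P. Jung, J. Lee, H. Yang, and F. Caron. Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility. *Journal of Machine Learning Research*, 24, 2023.

O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors. *The Annals of Statistics*, 25:929–947, 1997.

J. Y. Park and P. C. B. Phillips. Asymptotics for nonlinear transformations of integrated time series. *Econometric Theory*, 15:269–298, 1999.

N. G. Polson and J. G. Scott. Local shrinkage rules, Lévy processes and regularized regression. *Journal of the Royal Statistical Society Series B*, 74:287–311, 2012.

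B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97, 1961.

E. Sentana and G. Fiorentini. Identification, estimation and testing of conditionally heteroskedastic factor models. *Journal of Econometrics*, 102:143–164, 2001.

Tensor decomposed factor loadings for time-varying covariance estimation and counterfactual imputation. arXiv:2612.16609, 2026.

S. L. van der Pas, B. J. K. Kleijn, and A. W. van der Vaart. The horseshoe estimator: Posterior concentration around nearly black vectors. *Electronic Journal of Statistics*, 8:2585–2618, 2014.

## Appendix

Throughout, $n$ is large and $L=L_n$. The positive constants $c,C$ depend only on $K,N,r,\gamma$, and all bounds are uniform over $\theta\in K$. We write $\tilde O(u_n)$ for $O_P(B^Cu_n)$. Note that $\ell=o(B)$ and that every fixed power of $B$ is $n^{o(1)}$.

Put $T=n^{\gamma/2}=\tau^{-\gamma}$, so that $\sigma_t=(t/T)^{1/\gamma}$, and put $m_*=\lceil n^{\gamma/(2+\gamma)}\rceil$. Then

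$$m_*=o(T),\qquad m_*=o(\sqrt n),\qquad T=o(n),\qquad T\le CL,\qquad \sqrt L\le n^{-c}m_*.\tag{6}$$

For $\gamma\le1$, the last inequality follows from $\gamma/2<2\gamma/(2+\gamma)$. For $\gamma>1$, it follows from

$$\frac{2\gamma}{2+\gamma}-\Big(\frac32-\frac1\gamma\Big)=\frac{(2-\gamma)^2}{2\gamma(2+\gamma)}>0.$$

In particular, $\tilde O(L/m_*)$ is $o_P(\sqrt L)$.

We also use Gebelein's inequality, a consequence of the Hermite expansion: square-integrable functions of $G_s$ and $G_t$ have absolute correlation at most $\max_k|\psi_k|^{|t-s|}$.

### Section A: The coefficient paths

For one coordinate of $y$, write $H_t=(\sum_{s=1}^t\lambda_s^2)^{1/2}$.

**Lemma 4.** *For $t\ge1$:*

1. *$\mathbb P(H_t>u)\le\mathbb E\min(1,H_t^2/u^2)\le Ctu^{-\gamma}$ for $u>0$;*
2. *$\mathbb P(H_t\le u)\le C\exp(-ctu^{-\gamma})$ for $u\ge1$;*
3. *$\mathbb E\min\{1,(\tau H_t)^{-2}\}\le C\min(1,\sigma_t^{-2})$.*

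*Proof.* The density of $\eta$ gives $\mathbb P(e^{\eta/2}>u)\sim c_\gamma u^{-\gamma}$ as $u\to\infty$. It also gives $\log\mathbb Ee^{z\eta}\le Cz^2$ on compact subsets of $(-\gamma/2,\gamma/2)$. Hence $|g_0|$ has an exponential moment, and

$$\mathbb Ee^{\gamma\phi g_0/2}=\prod_{j\ge1}\mathbb Ee^{\gamma\phi^j\eta/2}\le C.\tag{7}$$

Conditioning on $g_0$ yields $\mathbb P(\lambda_1>u)\le Cu^{-\gamma}$. Since $\gamma<2$,

$$\mathbb E\min(1,\lambda_1^2/u^2)=\int_0^1\mathbb P(\lambda_1>u\sqrt z)\,dz\le Cu^{-\gamma}.$$

Subadditivity of $\min(1,\cdot)$ proves part 1.

Next,

$$\sum_{s=0}^{t-1}|g_s|\le\Big(|g_0|+\sum_{s=1}^{t-1}|\eta_s|\Big)\Big/(1-|\phi|).$$

By Chernoff's bound there is $C_0$ such that, outside an event of probability $Ce^{-ct}$, at least $t/2$ of the times $1\le s\le t$ satisfy $|g_{s-1}|\le C_0$. At each such time, the probability of $\lambda_s>u$ given the past is at least $cu^{-\gamma}$. The first $\lceil t/2\rceil$ such trials all fail with probability at most $(1-cu^{-\gamma})^{t/2}$. This proves part 2.

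Finally, $\min\{1,(\tau H_t)^{-2}\}\le\tau^{-2}\max(1,H_t)^{-2}$. By part 2, the expectation of the right side is at most $C\tau^{-2}\int_0^1e^{-ctz^{\gamma/2}}dz\le C\sigma_t^{-2}$. $\square$

**Lemma 5.** *Let $\mathcal B_t$ be the event that $\beta_{1,t}\le2$ and $\beta_{a,t}\ge1$ for all $a$. Then*

$$\mathbb E\sum_tW(\beta_t)\le CL,\qquad \sum_{s,t}\mathbb P(\mathcal B_s\cap\mathcal B_t)\le CL^2,\qquad \sum_{T<t<n,\ t\text{ even}}\mathbb P(\mathcal B_t)\ge cL.$$

*Proof.* Given the $\lambda$'s, each beta has independent Gaussian increments, and $\beta_{a,t}\sim N(\beta_{a,1},\kappa^2\tau^2H_{t-1}^2)$. The conditional mean of $(1+\beta_{a,t}^2)^{-1}$ is thus at most $C\min\{1,1/(\tau H_{t-1})\}$. Lemma 4(3) gives the first claim.

For $s<t$, the conditional probability of $\mathcal B_s\cap\mathcal B_t$ is at most

$$C\min\{1,1/(\tau H_{s-1})\}\min\{1,1/(\tau H')\},$$

where $H'$ has the law of $H_{t-s}$. By Cauchy–Schwarz and Lemma 4(3), its mean is at most $C\min(1,1/\sigma_{s-1})\min(1,1/\sigma_{t-s})$. These terms sum to at most $CL^2$, and the terms with $s=t$ sum to at most $CL$.

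For $t>T$, Lemma 4(1–2) shows that $\tau H_{t-1}\in[\sigma_t/C,C\sigma_t]$ with probability at least $1/2$. As $\sigma_t\ge1$, we get $\mathbb P(1\le\beta_{1,t}\le2)\ge c/\sigma_t$ and $\mathbb P(\beta_{a,t}\ge1)\ge c$. Independence across assets gives $\mathbb P(\mathcal B_t)\ge c/\sigma_t$. The even days in $(T,2T]$ alone contribute at least $cT$, which makes up for the omitted days $t\le T$. $\square$

We now measure the local movement of the coefficients. Let

$$O_{t,m}=\max\{|y_s-y_t|:\ 1\le s\le n,\ |s-t|\le2m\},\qquad O_t=O_{t,2\ell}+|\Omega_t|^{1/2}.$$

Let $m_t$ be the largest $m\in\{1,\dots,m_*\}$ with $O_{t,m}\le m^{-1/2}$, or $0$ if there is none. With $p=2\gamma/(2+\gamma)<\min(1,\gamma)$, define

$$U_t=(1+m_t)^{-1}+O_t^p,\qquad J_t=\min\{1,O_t^2W(\beta_t)\}.$$

**Lemma 6.** *We have $\mathbb EU_t\le C\ell/m_*$ and $\sum_t\{W(\beta_t)U_t+J_t\}=\tilde O(L/m_*)$.*

*Proof.* Kolmogorov's maximal inequality, applied given the $\lambda$'s, and Lemma 4(1) yield

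$$\mathbb P(O_{t,m}>u)\le Cm(\tau/u)^\gamma,\qquad \mathbb P(O_t>u)\le C\ell(\tau/u)^\gamma.\tag{8}$$

Hence $\mathbb EO_t^p\le C\ell\tau^p\le C\ell/m_*$. Also

$$\mathbb E\frac1{1+m_t}=\frac1{1+m_*}+\sum_{m=1}^{m_*}\frac{\mathbb P(m_t<m)}{m(m+1)}\le\frac1{m_*}+C\tau^\gamma m_*^{\gamma/2}\le\frac C{m_*}.$$

This proves the first claim.

By (8), $\mathbb E\min(1,O_t^2)\le C\ell/T$. Since $W\le N$, the days $t\le T$ contribute at most $C\ell(T/m_*+1)\le C\ell L/m_*$ in expectation.

Let $\mathcal A$ be the event that $\tau H_{\lfloor t/2\rfloor}\ge\sigma_t/B$ for every beta and all $T<t\le n$. By Lemma 4(2), $\mathbb P(\mathcal A^c)\le Cne^{-cB^\gamma}\to0$. Fix $t>T$, and condition on all $\lambda$'s and on all $\xi_s$ with $s>t/2$. This determines $\mathcal A$, and it determines $U_t$ and $O_t$ because $m_*=o(T)$. On $\mathcal A$, each $\beta_{a,t}$ has conditional density at most $CB/\sigma_t$. Therefore

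$$\mathbb E[W(\beta_t)U_t;\mathcal A]\le CB\ell/(\sigma_tm_*).$$

Since $\int\min\{1,O_t^2/(1+u^2)\}\,du\le C\min(O_t,O_t^2)$, the same conditioning and (8) give

$$\begin{aligned}\mathbb E[J_t;\mathcal A]&\le CB\,\mathbb E\min\Big\{1,\frac{\min(O_t,O_t^2)}{\sigma_t}\Big\}\le\frac{CB\ell}{T\sigma_t}\Big(1+\int_1^{\sigma_t}u^{-\gamma}du\Big)\\&\le CB\ell\log n\,\Big(\frac1{T\sigma_t}+\frac1t\Big).\end{aligned}$$

Sum both bounds over $t>T$ and use (6). $\square$

### Section B: The upper bound

**Lemma 7.** *For $\vartheta$ in the convex hull of $\vartheta(K)$, each of*

$$|\rho_\vartheta(\beta,z)-S(\beta)|,\quad|\partial_\beta\rho|,\quad|\partial_\beta^2\rho|,\quad|\partial_\vartheta\rho|,\quad|\partial_\vartheta\partial_\beta\rho|$$

*is at most $Ce^{C|z|}W(\beta)$. The corresponding quantities for $F_\vartheta$ are at most $CW(\beta)$.*

*Proof.* Diagonal entries equal one. Put $h_0(u)=(1+u^2)^{-1/2}$ and $h_1(u)=uh_0(u)$. For $a\ne b$,

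$$\rho_{ab}=h_1(u_a)h_1(u_b)+\varrho\,h_0(u_a)h_0(u_b),$$

where $u_a=\nu_a\beta_a$, $\nu_a=(w/V_{aa})^{1/2}$ and $\varrho=V_{ab}/(V_{aa}V_{bb})^{1/2}$. The quantities $\nu_a^{\pm1}$ and $\varrho$, and their $\vartheta$-derivatives, are bounded by $Ce^{C|z|}$. In particular, $h_0(u_a)\le Ce^{C|z|}h_0(\beta_a)$. For $i=1,2$, direct calculation gives

$$|h_1-\operatorname{sgn}|\le h_0^2,\qquad(1+|u|)|h_1^{(i)}|\le Ch_0^2,\qquad(1+|u|)|h_0^{(i)}|\le Ch_0.$$

Apply the chain rule, using $\partial_\vartheta u_a=u_a\partial_\vartheta\log\nu_a$ and $h_0(\beta_a)h_0(\beta_b)\le W(\beta)$. Integration over $z$ gives the bounds for $F_\vartheta$. $\square$

A *run* is a set $I$ of at least $\ell$ successive even days or successive odd days. Let $\hat y_I$ be the least squares coefficients on $I$, and let $\zeta_I$ be the coefficients obtained with $e_s$ in place of $\boldsymbol r_s$. Put $Q_I=\sum_{s\in I}(x_s-\bar x_I)^2$ and $D_t=|\hat y_t-y_t|$. Call day $t$ *quiet* if $m_t\ge9B^2$. On any other day,

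$$1\le10B^2U_t.\tag{9}$$

**Lemma 8.** *We have $\mathbb E[1/Q_I]\le C/\ell$ for every run. There is an event $\mathcal E$, of probability tending to one, on which the following hold for all days $t$ and runs $I$:*

1. *$|G_t|\le2\sqrt{\log n}$ and $|x_t|,|e_t|\le B/4$;*
2. *$|\zeta_I|\le\frac B2(\#I)^{-1/2}$ and $|\hat y_I-y_t-\zeta_I|\le\frac B2\max_{s\in I}|y_s-y_t|$;*
3. *$D_t\le3B(1+O_t)$, and $D_t^2\le\min(1,18B^2U_t)$ if $t$ is quiet.*

*Proof.* Given $G$, the centered sum of squares of $k$ market returns stochastically dominates $\chi^2_{k-1}$ times their smallest variance. For $k=4$, its reciprocal therefore has bounded mean. Now $Q_I$ is at least the sum of such quantities over $\lfloor\ell/4\rfloor$ disjoint groups. The arithmetic–harmonic mean inequality gives $\mathbb E[1/Q_I]\le C/\ell$.

Let $b$ denote quantities of the form $e^{C\sqrt{\log n}}$, all of which are $o(B)$. By Gaussian tail bounds, with probability tending to one, $|G_t|\le2\sqrt{\log n}$ and $|x_t|,|e_t|\le b$ for all $t$. All conditional variances then lie in $[1/b,b]$.

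There are at most $n^2$ runs, and $\mathbb P(\chi^2_{k-1}<k/4)\le e^{-ck}$. Since $\ell\ge\log^2n$, with probability tending to one we have $Q_I\ge\#I/b$ for every run. The least squares weights are then at most $b/\#I$ in size, which gives the second inequality in part 2. Given $(G,x)$, the entries of $\zeta_I$ are centered Gaussian with variance at most $b/\#I$. A union bound gives the first inequality.

The window defining $\hat y_{t,m}$ contains at least $m$ even days, so

$$|\hat y_{t,m}-y_t|\le\tfrac B2(m^{-1/2}+O_{t,m}).$$

Comparing $\hat y_t$ with $\hat y_{t,\ell}$ gives $D_t\le3B(1+O_t)$. If $t$ is quiet, the displayed error is at most $B/\sqrt m$ for all $\ell\le m\le m_t$. Thus $\hat m\ge m_t$, and $D_t\le3B/\sqrt{m_t}$. This proves part 3. $\square$

Let $\mathcal G$ be generated by $y$, the $\lambda$'s, $G$, $x$, and the errors on even days. It determines every $\hat y_t$. Given $\mathcal G$, the errors on odd days are independent centered Gaussian vectors.

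The next lemma is a quantitative form of identification through heteroskedasticity, an idea developed by Sentana and Fiorentini [2001].

**Lemma 9.** *There is $j_0$ such that*

$$\max_{j\le j_0}|\Gamma_\vartheta(j)-\Gamma_{\vartheta'}(j)|\ge c|\vartheta-\vartheta'|\qquad\text{for all }\vartheta,\vartheta'\in\vartheta(K).\tag{10}$$

*With this choice, $|\hat\vartheta-\vartheta|=\tilde O(1/m_*)$.*

*Proof.* Expanding (4) gives

$$\Gamma_\vartheta(j)=\Big(\sum_kA_k\Big)^{\otimes2}+\sum_k\sum_{i\ge1}\frac{v_k^{2i}}{i!}A_k^{\otimes2}\,(q_k^i)^j.$$

The bases $q_k^i$ are distinct by regularity. Consider any series $\sum_\mu(c_\mu+jd_\mu)\mu^j$ with $\sum_\mu(|c_\mu|+|d_\mu|)\mu<\infty$, whose distinct bases $\mu\in(0,1]$ accumulate only at zero. If it vanishes for all $j\ge1$, then all its coefficients vanish. Otherwise we could divide by $\mu^j$ for the largest base with a nonzero coefficient and obtain a contradiction as $j\to\infty$.

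It follows that $\Gamma_\vartheta$ determines the bases and their coefficients. The $q_k$ are the bases below one that are not higher powers of another base. The coefficients at $q_k$ and $q_k^2$ determine $v_k$ and $A_k^{\otimes2}$, hence the positive semidefinite matrix $A_k$. The zero patterns of the $A_k$ and the ordering in Definition 2 fix the labels. Thus $\vartheta\mapsto\Gamma_\vartheta$ is injective on $\vartheta(K)$.

Suppose next that, at a point of $\vartheta(K)$, the derivative in a direction $\dot\vartheta$ vanishes for all $j$. The coefficient of $jq_k^j$ gives $\dot q_k=0$. The derivatives of $v_k^2A_k^{\otimes2}$ and $v_k^4A_k^{\otimes2}$ also vanish. Hence $\dot v_k=0$ and $\dot A_k\otimes A_k+A_k\otimes\dot A_k=0$, so $\dot\vartheta=0$.

If (10) failed for every $j_0$, there would be distinct $\vartheta_i,\vartheta_i'$ with

$$\max_{j\le i}|\Gamma_{\vartheta_i}(j)-\Gamma_{\vartheta_i'}(j)|\le|\vartheta_i-\vartheta_i'|/i.$$

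Pass to a subsequence along which both points and their normalized difference converge. Distinct limits contradict injectivity, and equal limits contradict the previous paragraph. This proves (10).

It remains to show that $\hat\Gamma(j)-\Gamma_\vartheta(j)=\tilde O(1/m_*)$ for fixed $j$. Define

$$d_t=\operatorname{clip}\{\alpha_t-\hat\alpha_t+(\beta_t-\hat\beta_t)x_t\},\qquad \Delta_t=\operatorname{diag}(0,d_te_t'+e_td_t').$$

The vector $d_t$ is $\mathcal G$-measurable. On $\mathcal E$ and on quiet days, $|d_t|\le BD_t/2$, and neither $d_t$ nor the residual is clipped. Using Lemma 8(3) on quiet days and (9) on the others, we obtain on $\mathcal E$

$$|\hat\Psi_t-\Psi_t-\Delta_t|\le CB^4U_t,\qquad|\Delta_t|^2\le CB^6U_t.$$

All of $\Psi_t,\hat\Psi_t,\Delta_t$ are bounded by $CB^2$ there. Hence $\hat\Psi_t\otimes\hat\Psi_{t+2j}$ differs by at most $CB^6(U_t+U_{t+2j})$ from

$$\Psi_t\otimes\Psi_{t+2j}+\Delta_t\otimes\Psi_{t+2j}+\Psi_t\otimes\Delta_{t+2j}.$$

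By Lemma 6, the average difference is $\tilde O(1/m_*)$.

Given $\mathcal G$, the last two terms are centered and $2j$-dependent over odd $t$. Their unconditional second moments are at most $CB^2$, so their average is $O_P(B/\sqrt n)$. The first term has bounded second moments and is $2j$-dependent given $G$. Its conditional mean is a function of $(G_t,G_{t+2j})$, whose autocovariances are summable by Gebelein's inequality and the Markov property. Its average is therefore $\Gamma_\vartheta(j)+O_P(n^{-1/2})$. Since $m_*=o(\sqrt n)$, the claim follows. $\square$

**Proposition 10.** *Part 1 of Theorem 1 holds, and $\sum_t|R_t-S(\beta_t)|=O_P(L)$.*

*Proof.* Pathwise inequalities below are asserted on $\mathcal E$. Write $F=F_\vartheta$ and $W_t=W(\beta_t)$.

*Averaging out the volatilities.* Let $R_t^0$ be the correlation matrix of $\Sigma_t^0=\Sigma_t-\Omega_t$. For $a\ne b$,

$$R_{t,ab}=R^0_{t,ab}\prod_{i\in\{a,b\}}(1+\Omega_{t,ii}/\Sigma^0_{t,ii})^{-1/2}.$$

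Since $1/\Sigma^0_{t,ii}\le BW_t$, we get $\sum_t|R_t-R_t^0|\le CB\sum_tJ_t=\tilde O(L/m_*)$. By Lemmas 5 and 7 and the independence of $G$ and $\beta$, we have $\mathbb E\sum_t|R_t^0-S(\beta_t)|\le CL$. This proves the last assertion of the proposition.

Given $\beta$, the entries of $R_t^0-F(\beta_t)$ are centered functions of $G_t$ with standard deviation at most $CW_t$. By Gebelein's inequality, their sum has conditional variance at most $C\sum_tW_t^2\le C\sum_tW_t$. Therefore

$$\sum_t\{R_t-F(\beta_t)\}=O_P(\sqrt L).\tag{11}$$

*Tracking.* Call day $t$ *safe* if it is quiet or if $\min_a|\beta_{a,t}|\ge2D_t$. On a safe day,

$$W\le4W_t\text{ on the segment from }\beta_t\text{ to }\hat\beta_t,\qquad|S(\hat\beta_t)-S(\beta_t)|\le4W_t.\tag{12}$$

Indeed, on a quiet day $D_t\le1$, so a sign can be wrong only if $W_t\ge1/2$. On the other safe days, each coordinate keeps its sign and at least half its size.

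On an unsafe day, $\min_a|\beta_{a,t}|<6B(1+O_t)$, so $W_t+J_t\ge c/B^2$. By (9) and Lemma 6, the number of unsafe days is at most

$$CB^4\sum_t(W_tU_t+J_t)=\tilde O(L/m_*).$$

With (12) and Lemma 5, this gives

$$\sum_tW(\hat\beta_t)=O_P(L),\qquad\sum_t|S(\hat\beta_t)-S(\beta_t)|=O_P(L).$$

The tracking bound follows.

*The corrected average.* By Lemmas 7 and 9, replacing $\hat\vartheta$ with $\vartheta$ changes $n\hat R$ by at most

$$CB|\hat\vartheta-\vartheta|\sum_tW(\hat\beta_t)=\tilde O(L/m_*).$$

In view of (11), it remains to bound the sum of

$$E_t=F(\hat\beta_t)+\nabla F(\hat\beta_t)[\operatorname{clip}(\tilde\beta_t-\hat\beta_t)]-F(\beta_t).$$

On unsafe days, $|E_t|\le CB$. On safe days that are not quiet, Lemma 7, (12) and (9) give $|E_t|\le CBW_t\le CB^3W_tU_t$. These two kinds of day contribute $\tilde O(L/m_*)$.

Let $I(t)$ be the run of odd days in the block of $t$, and let $\zeta^\beta_I$ be the slope part of $\zeta_I$. On a quiet day, $O_{t,2\ell}\le1/(3B)$, so Lemma 8 shows that no clipping occurs. It also gives

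$$|\tilde\beta_t-\beta_t-\zeta^\beta_{I(t)}|\le B\min(1,O_t)\le BU_t.$$

By Taylor's theorem, Lemma 7 and (12),

$$|E_t-\nabla F(\hat\beta_t)[\zeta^\beta_{I(t)}]|\le CW_t(D_t^2+BU_t)\le CB^2W_tU_t.$$

These remainders also sum to $\tilde O(L/m_*)$.

We are left with $\sum_{t\text{ quiet}}\nabla F(\hat\beta_t)[\zeta^\beta_{I(t)}]$. Given $\mathcal G$, the vectors $\zeta^\beta_I$ of different blocks are independent and centered, with total variance

$$\pi_I=Q_I^{-2}\sum_{s\in I}(x_s-\bar x_I)^2\operatorname{tr}\operatorname{Var}(e_s\mid G).$$

The error volatilities are independent of $x$, so $\mathbb E\pi_I\le C\,\mathbb E[1/Q_I]\le C/\ell$. By Cauchy–Schwarz within blocks, each entry of the remaining sum has conditional variance at most

$$C\ell\sum_{t\text{ quiet}}\pi_{I(t)}W(\hat\beta_t)^2.$$

On $\mathcal E$, this is at most $C\ell\sum_t\pi_{I(t)}W_t$, which has expectation at most $CL$ because the $\pi_I$ are independent of $\beta$. The conditional variance is thus $O_P(L)$, and the conditional Chebyshev inequality makes the sum $O_P(\sqrt L)$. By (6),

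$$n(\hat R-\bar R)=O_P(\sqrt L)+\tilde O(L/m_*)=O_P(\sqrt L).\qquad\square$$

### Section C: The lower bound, the posterior and the limit law

We use the following form of the Kolmogorov–Rogozin inequality (Rogozin [1961]). Suppose that each of $k$ independent variables gives every interval of length $u$ probability at most $1-c_0$. Then their sum gives every interval of length $v\ge u$ probability at most $Cv/(u\sqrt{kc_0})$, with $C$ absolute. Adding further independent variables preserves the bound.

**Proposition 11.** *Part 2 of Theorem 1 holds.*

*Proof.* Let $\mathcal O$ be generated by $y$, the $\lambda$'s, all $f_{k,t}$, any independent randomization, and all $G_{k,t}$ except $G_{1,t}$ for even $t<n$. Every permitted estimator is $\mathcal O$-measurable. Given $\mathcal O$, the hidden variables are independent, and the density of $G_{1,t}$ at $z$ is proportional to

$$\mathrm p(z\mid G_{1,t-1})\,\mathrm p(G_{1,t+1}\mid z)\,\mathrm p(f_{1,t}\mid z),\tag{13}$$

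where $\mathrm p$ denotes the transition and observation densities. The matrix $R_t$ involves no hidden variable from another day. The daily scores are therefore conditionally independent.

Call an even day $t\in(T,n)$ *informative* if $\mathcal B_t$ holds, together with these side conditions:

- $|G_{1,t-1}|$, $|G_{1,t+1}|$ and $|f_{1,t}|$ are at most one;
- $\lambda_t\le1$ for every alpha;
- $|G_{k,t}|\le C_0$ for all $k\ne1$, and $w_t\ge2\max_{a\ne1}|V_{t,1a}|$.

Off-diagonal entries of $V_t$ do not involve $G_1$, so these conditions are $\mathcal O$-measurable. The variable $w_t$ is a nondegenerate lognormal independent of $V_t$. For a large constant $C_0$, the side conditions therefore have probability at least $c$. They are also independent of $\beta$.

By Lemma 5, the number $\mathcal N$ of informative days satisfies $\mathbb E\mathcal N\ge cL$ and $\mathbb E\mathcal N^2\le CL^2$. The Paley–Zygmund inequality gives

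$$\mathbb P(\mathcal N\ge c_1L)\ge c_2.\tag{14}$$

The hidden variable $G_{1,t}$ enters $\Sigma_t$ only through $\Sigma_{t,11}$. Thus $\operatorname{score}(R_t)$ is an $\mathcal O$-measurable term plus

$$\frac2{N(N-1)}\Big(\sum_{a\ne1}\frac{\Sigma_{t,1a}}{\sqrt{\Sigma_{t,aa}}}\Big)\Big(P_t+(A_1)_{11}e^{v_1\psi_1G_{1,t}-v_1^2q_1/2}\Big)^{-1/2},$$

with $P_t$ also $\mathcal O$-measurable. On an informative day, $0\le P_t\le C$, $\Sigma_{t,1a}\ge w_t\beta_{a,t}/2$ and $\Sigma_{t,aa}\le C\beta_{a,t}^2$ for $a\ne1$. The sum over $a$ is then at least $c$. Consequently, the score is monotone in $G_{1,t}$, with derivative of size at least $c$ on $[-1,1]$.

Under (13), the events $G_{1,t}\le-1$ and $G_{1,t}\ge1$ each have probability at least $c$. This holds because their probabilities are positive continuous functions of conditioning values that lie in a compact set. Hence there are $c_3,c_4>0$ such that, on an informative day, the score falls in any interval of length $c_3$ with conditional probability at most $1-c_4$.

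Work on the event in (14). For small enough $c_5>0$, the Kolmogorov–Rogozin inequality shows that

$$n\operatorname{score}(\bar R)=\sum_t\operatorname{score}(R_t)$$

lies within $c_5\sqrt L$ of $n\hat s$ with conditional probability at most $1/2$. This proves the first bound.

On informative days, the events $|\hat s_t-\operatorname{score}(R_t)|\ge c_3/2$ are conditionally independent, each with probability at least $c_4$. By Chebyshev's inequality, at least $c_4\mathcal N/2$ of them occur with conditional probability at least $1/2$. This proves the second bound. $\square$

Propositions 10 and 11 together prove Theorem 1.

**Remark 12.** If all betas are frozen at one, then $\mathcal B_t$ always holds, so $\mathbb E\mathcal N\ge cn$ and $\mathcal N\le n$. The same proof gives part 2 of Theorem 1 with $n^{-1/2}$ in place of $\epsilon_n$ and $1$ in place of $\delta_n$.

*Proof of Corollary 2.* Given $u>0$, choose a compact set $K$ of regular parameters with $\Pi(K)\ge1-u$, and construct $\hat R$ from it. When $\theta\sim\Pi$, the pairs $(\bar R^*,X^{(n)})$ and $(\bar R,X^{(n)})$ have the same law. Therefore

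$$\mathbb P(\|\bar R^*-\bar R\|_F\ge M_n\epsilon_n)\le2\,\mathbb P(\|\hat R-\bar R\|_F\ge M_n\epsilon_n/2)\le2u+o(1).$$

Let $u\to0$. For the converse, a posterior draw is a randomized estimator, so we may integrate part 2 of Theorem 1 over a set $K$ with $\Pi(K)\ge1/2$. The argument for daily errors is identical, with $(S(\hat\beta_t))_t$ in place of $\hat R$. $\square$

*Proof of Theorem 3.* The first assertion is in Proposition 10. Since $L=o(n)$, it suffices to find the limit law of $\int_0^1S(\beta_{\lceil nu\rceil})\,du$.

Consider one beta and a step function $h$ on $[0,1]$. Let $\chi(u)=\mathbb E\exp(-u^2e^\eta/2)$. The tail of $e^{\eta/2}$ found in Lemma 4 implies $-\log\chi(u)\sim c|u|^\gamma$ as $u\to0$. Given the past, the conditional expectation of $\exp\{ih(t/n)n^{-1/\gamma}\lambda_t\xi_t\}$ is

$$\chi\big(h(t/n)\,n^{-1/\gamma}e^{\phi g_{t-1}/2}\big).$$

The sequence $e^{\gamma\phi g_t/2}$ is stationary, ergodic and, by (7), integrable. Its maximum over $t\le n$ is thus $o(n)$ almost surely, so the arguments of $\chi$ tend to zero uniformly. By the ergodic theorem, the product of these conditional expectations over $t\le n$ converges almost surely to $\exp(-c'\int_0^1|h|^\gamma)$, with $c'>0$ independent of $h$.

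We now apply the principle of conditioning (Jakubowski [1986]): if the product of the conditional characteristic functions of an adapted array converges in probability to a nonzero constant, then the characteristic function of the row sum converges to that constant. It follows that $\beta_{\lceil nu\rceil}/\sigma_n$ converges in finite-dimensional distributions to $Y(u)$, up to a positive constant in each coordinate. These constants do not affect signs.

For $u>0$, no coordinate of $Y(u)$ has an atom at zero. By Fubini's theorem and dominated convergence, all joint moments of the entries of $\int_0^1S(\beta_{\lceil nu\rceil})\,du$ converge to those of $\int_0^1S(Y(u))\,du$. The entries are bounded, so convergence in law follows.

Off-diagonal entries of the limit have mean zero by symmetry. Let $\omega(u,v)=\mathbb E[\operatorname{sgn}Y_1(u)\operatorname{sgn}Y_1(v)]$. For $0<u<v$, symmetry gives

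$$\omega(u,v)=\mathbb P\big(|Y_1(u)|>|Y_1(v)-Y_1(u)|\big).$$

Exchanging the two increments yields $\omega(u,v)+\omega(v-u,v)=1$, as in Lemma 11 of Altmeyer and Le Guével [2022]. Hence $\iint_{[0,1]^2}\omega=1/2$. By independence of the coordinates of $Y$, each off-diagonal entry has variance $\iint_{[0,1]^2}\omega^2\ge1/4$. $\square$
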